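# The number of Pareto criteria reproduced by ε-quasi-solutions: Order cones, norms and gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Banach decision space $X$, a closed pointed convex order cone $D\subset\mathbb R^m$ and a tolerance $\varepsilon\varphi(\|x-x_0\|)q$. We ask for the largest $k$ such that the solutions of every finite Pareto problem with $k$ criteria, on all its feasible subsets, can be reproduced as ε-quasi-solutions. For a concave gauge $\varphi$ the answer is $\kappa(D)$ if $\sup_t\varphi(2t)/\varphi(t)<2$, and $\kappa(D)+\nu(X)$ otherwise, where $\kappa$ and $\nu$ are geometric invariants of the cone and the norm. For Loridan's quasi-solutions with $m$ objectives it is $m+1$ on Hilbert spaces and on $L^p$, $1<p<\infty$, and infinite on $\ell^1$. Nonlinear convex gauges vanishing at zero give an infinite answer when $X$ is infinite dimensional. The gauges $t^\alpha$, $\alpha>1$, give $\kappa(D)$ when $X$ is finite dimensional and $D$ is polyhedral. The case of one objective, a Euclidean norm and a linear gauge is the theorem of Felsner, Fishburn and Trotter on sphere orders.

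*MSC:* 90C29; 06A07; 46B20; 05D10

*Keywords:* Multiobjective optimization; ε-quasi-solution; Order cone; Sphere order; Product Ramsey theorem

## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space, and let $\mathbb R^m$ be ordered by a closed pointed convex cone $D\neq\{0\}$. For $f:X\to\mathbb R^m$ and a nonempty closed set $C\subset X$, consider the problem

$$D-\operatorname{Min}\{f(x):x\in C\}.\tag{$\mathcal P$}$$

Gutiérrez, López and Novo [1] introduced generalized ε-quasi-solutions of $(\mathcal P)$ in order to treat non-Pareto cones and several notions of approximate efficiency together. We use a definition in that spirit, with one direction $q\in D\setminus\{0\}$ and a *gauge*, that is, a function $\varphi:(0,\infty)\to(0,\infty)$.

**Definition 1.1.** Let $\varepsilon>0$. A point $x_0\in C$ is an *ε-quasi-solution*, written $x_0\in Q(C,f)$, if no $x\in C\setminus\{x_0\}$ satisfies
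$$f(x_0)-f(x)-\varepsilon\varphi(\|x-x_0\|)q\in D\setminus\{0\}.$$

The gauge $\varphi\equiv1$ gives ε-efficiency. The gauge $\varphi(t)=t$ with $D=\mathbb R^m_+$ gives Loridan's quasi-Pareto solutions [2], which for $m=1$ are the points supplied by Ekeland's principle [3].

Existence, limit behavior, scalarization and optimality conditions for such solutions are studied in [1,4,5], where the tolerance is regarded as an error. But the tolerance depends on the positions of the decisions, so it also carries information that is absent from $f$. It is natural to ask how many additional objectives this information can replace. On a single finite feasible set every nonempty subset is a solution set, so the comparison has to be made on all feasible subsets at once.

**Definition 1.2.** The data $(X,D,q,\varphi)$ *reproduce $k$ criteria* if, for every nonempty finite $A\subset\mathbb R^k$, there are an injection $\xi:A\to X$ and a map $f:X\to\mathbb R^m$ such that
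$$Q(\xi(S),f)=\xi(\operatorname{Min}S)\qquad\text{for all }\emptyset\ne S\subset A.$$
Here $\operatorname{Min}S$ is the set of Pareto minimal points of $S$. The supremum of these $k$ is denoted by $N=N(X,D,q,\varphi)$.

This differs from the problem of Ehrgott and Nickel [6], who count the objectives needed to certify one Pareto point. The closest earlier result belongs to order theory. For $m=1$ and $\varphi(t)=t$, the relation in Definition 1.1 is strict containment of balls. Felsner, Fishburn and Trotter [7] proved the following.

**Theorem 1.1.** *There is a finite subset of $\mathbb R^3$ whose componentwise order is not the containment order of a family of Euclidean balls of any dimension.*

This gives $N=2$ for one objective, a Euclidean norm and a linear gauge. Counting dimensions does not suffice to prove it, because containment of discs already produces orders that need arbitrarily many Pareto criteria (see [7]). Recently, Meyer [8] showed that the Boolean lattice on six atoms is an explicit order with no representation by Euclidean balls. Both works rely on Euclidean geometry. We know of no published determination of $N$ for several objectives, general norms or nonlinear gauges.

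Our main result, Theorem 4.1, computes $N$ for all $X$, $D$ and $q$ and every concave gauge. The tolerance is worth either no criteria or exactly $\nu(X)\ge1$ criteria. The alternative depends only on the gauge, and $\nu(X)$ depends only on the norm. In particular, Loridan's tolerance is worth exactly one objective on Hilbert spaces and on $L^p$, $1<p<\infty$. Like the proof in [7], ours uses the product Ramsey theorem. Its key step applies that theorem to separating functionals, and Theorem 1.1 is not assumed.

Section 2 collects the combinatorial tools. Section 3 characterizes the number of criteria carried by a cone and proves an addition formula for it. Section 4 treats concave gauges. Section 5 treats nonlinear convex gauges vanishing at zero; in finite dimension it covers only power gauges and polyhedral cones.

## 2. Notations and preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$. The *grid* $[n]^k$ has the componentwise order, $a\ll b$ means $a_i<b_i$ for all $i$, and $|a|=\sum_i a_i$. We put $\varphi(0)=0$. Rescaling $f$ shows that $N$ does not depend on $\varepsilon$, so we take $\varepsilon=1$.

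A *representation* of $[n]^k$ is a family $(x_a,f_a)\in X\times\mathbb R^m$, with distinct points $x_a$, such that for $a\neq b$

$$a\le b\iff f_b-f_a-\varphi(\rho(a,b))q\in D\setminus\{0\},\qquad \rho(a,b):=\|x_a-x_b\|.\tag{2.1}$$

It suffices to test Definition 1.2 on two-element sets, and every finite subset of $\mathbb R^k$ is order isomorphic to a subset of a grid. Hence $N\ge k$ if and only if every $[n]^k$ has a representation. Reversing the grid and changing the sign of $f$ turns a representation into another one.

Let $K\neq\{0\}$ be a closed pointed convex cone in a normed space $V$, and let $K^+$ be its positive dual cone. A map $F:[n]^k\to V$ is an *embedding* if $a\le b\iff F(b)-F(a)\in K$. We denote by $\kappa(K)$ the supremum of those $k$ for which every $[n]^k$ has an embedding.

We use the product Ramsey theorem [9, Section 5.1]. It states that, given $k,c,L$, the following holds for large $n$. If the tuples $(S_1,\dots,S_k)$ of three-element subsets of $[n]$ are colored with $c$ colors, then there are $L$-element sets $H_i$ such that all tuples with $S_i\subset H_i$ have the same color.

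Consider finitely many statements, each involving at most three indices from each factor of the grid. Color each tuple by the truth values of all the instances formed from its elements, and discard the three largest elements of each $H_i$. On the resulting subgrid, each statement depends only on the order relations between indices of the same factor. We say that the statements have been *homogenized*.

The next dichotomy is a form of the uniformization in [7], which builds on [10]. For $M>1$ put $\gamma_0=(1+1/M)^{1/k}$ and $\Gamma_M=\{1,\gamma_0,1+1/M,M\}$.

**Lemma 2.1.** *Let $h>0$ be defined on a product of at most $k$ integer intervals, sufficiently long in terms of $k$ and $M$. Suppose that, for each $\gamma\in\Gamma_M$, the truth of $h(b)\ge\gamma h(a)$ depends only on the signs of the differences $b_i-a_i$. Then one of the following holds.*

- *$h$ is* flat: *$h(b)<(1+1/M)h(a)$ for all $a,b$.*
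- *$h$ is* steep *in some coordinate $i$: for some sign $\sigma$, $h(b)\ge Mh(a)$ whenever $\sigma(b_i-a_i)>0$.*

**Proof.** The case $\gamma=1$ shows that $h$ is monotone in each coordinate. After reversing some factors, assume that it is nondecreasing. Call $(a,b)$ an *$i$-step* if $b_i>a_i$ and $b_l<a_l$ for $l\ne i$.

Suppose that the $i$-steps multiply $h$ by at least $\gamma_0$, for some $i$. Consecutive $i$-steps compose to an $i$-step. So one $i$-step, and hence every one, multiplies $h$ by at least $M$. Any sign pattern with $b_i>a_i$ is realized by a pair for which some $a'\ge a$ makes $(a',b)$ an $i$-step. Then $h(b)\ge Mh(a')\geq Mh(a)$, and $h$ is steep.

Otherwise, perform one $i$-step for each $i$, raising coordinate $i$ by $k$ and lowering the others by $1$. This gives a pair $a\ll b'$ with $h(b')<(1+1/M)h(a)$, so that inequality holds for all such pairs. Every sign pattern is realized by a pair $(a,b)$ with $b\le b'$ and $a\ll b'$ for some $b'$. Thus $h$ is flat. ∎

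## 3. Criteria carried by an order cone

We first show that arbitrary embeddings of large grids can be replaced by linear ones.

**Theorem 3.1.** *Let $K$ be a closed pointed convex cone in a normed space, $e\in K\setminus\{0\}$ and $k\geq1$. The following are equivalent.*

(a) *$\kappa(K)\ge k$.*

(b) *For every $\eta>0$ there are $v_1,\dots,v_k\in K$ and $\lambda_1,\dots,\lambda_k\in K^+$ with $\lambda_i(v_i)=1$ and $\lambda_j(v_i)\le\eta$ for $j\ne i$.*

(c) *For every $\eta>0$ there are $v_1,\dots,v_{k-1}\in K$ and $\lambda_0,\dots,\lambda_{k-1}\in K^+$ with $\lambda_j(e)=1$ for all $j$, and $\lambda_j(v_i)<\eta\lambda_i(v_i)$ for $j\neq i$.*

**Proof.** (b)⇒(a). Take $\eta<1/(kn)$ and $F(a)=\sum a_iv_i$. This map is increasing, and $\lambda_j(F(b)-F(a))<0$ whenever $a_j>b_j$.

(c)⇒(b). Let $\eta<1$ and scale the $v_i$ so that $\lambda_i(v_i)=1$. Add $v_0=\sqrt\eta\,e$ and replace $\lambda_0$ by $\lambda_0/\sqrt\eta$. All off-diagonal values are now at most $\sqrt\eta$.

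(b)⇒(c). Add to each $\lambda_j$ a small element of $K^+$ that is positive at $e$. Then $t_j:=\lambda_j(e)>0$, the diagonal values are at least $1$, and the others are less than $2\eta$. Number the indices from $0$ to $k-1$ so that $t_0$ is largest. The functionals $t_0^{-1}(\lambda_j+(1-t_j/t_0)\lambda_0)$ satisfy (c) with $4\eta$.

(a)⇒(b). Fix $\eta<1$, put $M=1+2\eta^{-k}$, and let $F$ embed a very large grid $[n]^k$.

*Step 1: separating functions.* Let $j\in[k]$ and $s<n$. The least point with $a_j=s+1$ is not below the greatest point with $a_j=s$. By separation, there are $\lambda_{j,s}\in K^+$ and a constant $c_{j,s}$ such that the nondecreasing function $h_{j,s}=\lambda_{j,s}\circ F-c_{j,s}$ is negative for $a_j\le s$ and positive for $a_j>s$.

Homogenize the statements $|h_{j,s}(b)|\ge\gamma|h_{j,s}(a)|$, $\gamma\in\Gamma_M$, regarding $s$ as an index of factor $j$. Relabel the subgrid as $\{-L,\dots,L\}^k$, with $L$ large, and put $h_j=h_{j,0}$ and $\lambda_j=\lambda_{j,0}$. The truth of $|h_j(b)|\ge\gamma|h_j(a)|$ now depends only on the signs of $a_j$, $b_j$ and the differences $b_i-a_i$.

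There is a sign $\sigma_j$ such that

$$|h_j(b)|\le|h_j(a)|\quad\text{whenever}\quad\sigma_jb_j<0<\sigma_ja_j.\tag{3.1}$$

Indeed, it suffices to consider points $a,b$ with coordinates in $[-2,2]$ and $b_j<0<a_j$. If $|h_j(3\cdot\mathbf 1)|\ge|h_j(-3\cdot\mathbf 1)|$, monotonicity and homogeneity give $|h_j(b)|\le|h_j(-3\cdot\mathbf 1)|\le|h_j(a)|$. Otherwise they give $|h_j(a)|\le|h_j(3\cdot\mathbf 1)|\le|h_j(b)|$.

In particular, $\mu_j:=|h_j(\sigma_j\mathbf 1)|$ is the maximum of $|h_j|$ on the cube $\{\pm1\}^k$.

*Step 2: choice of the vectors.* We treat the indices in stages. Let $I$ be the set of indices already treated. For $j\notin I$ and $\sigma=\pm1$, put
$$H_j^\sigma=\{a:\ \sigma a_j>0,\ a_i=\sigma\text{ for all }i\in I\}.$$
Lemma 2.1 applies to $|h_j|$ on this set. Since $|h_j|$ is nondecreasing there as a function of $\sigma a$, it can only be steep with sign $\sigma$.

*Case 1.* Some $|h_j|$, $j\notin I$, is flat on $H_j^{\sigma_j}$. We treat this index alone. Let $b^j=\sigma_j\mathbf 1$, and obtain $a^j$ by changing the sign of its $j$th coordinate.

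*Case 2.* Every $|h_j|$, $j\notin I$, is steep on $H_j^{\sigma_j}$ in some coordinate $\pi(j)\notin I$. Choose a cycle $Z$ of the map $\pi$, possibly a fixed point, and treat all $j\in Z$. Let $a^j$ have coordinates $\sigma_j$ on $I\cup Z$ and $-\sigma_j$ elsewhere. Obtain $b^j$ by doubling coordinate $\pi(j)$ of $a^j$.

In both cases put $v_j=\sigma_j(F(b^j)-F(a^j))\in K$. Continue until all indices have been treated. Then $\lambda_j(v_l)=|h_j(b^l)-h_j(a^l)|$ for all $j,l$.

*Step 3: estimates.* Fix $j$, and let $I$ and $H_j^\sigma$ refer to the beginning of its stage. We claim that $\lambda_j(v_j)\ge\mu_j$ and

$$\lambda_j(v_l)\le\frac2{M-1}\lambda_j(v_j)\quad\text{if }l\ne j\text{ is treated at the same or a later stage}.\tag{3.2}$$

In Case 1, $h_j(a^j)$ and $h_j(b^j)$ have opposite signs, so $\lambda_j(v_j)\ge\mu_j$. For a later $l$, both $a^l$ and $b^l$ lie in $H_j^{\sigma_l}$. The minimum of $|h_j|$ on that set is at most $\mu_j$. So if $|h_j|$ is flat there, then $\lambda_j(v_l)\le\mu_j/M$.

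If it is steep there, then $\sigma_l=-\sigma_j$. Compare $a^l$ and $b^l$ with a point of $H_j^{\sigma_l}$ whose steep coordinate is $3\sigma_l$. By (3.1), both $|h_j(a^l)|$ and $|h_j(b^l)|$ are at most $\mu_j/M$, and again $\lambda_j(v_l)\le\mu_j/M$.

In Case 2, every point $w$ whose coordinates in $I\cup\{\pi(j)\}$ are $\pm1$ satisfies
$$|h_j(w)|\le|h_j(b^j)|/M.$$
If $\sigma_jw_j>0$, this follows from steepness after replacing the coordinates in $I$ by $\sigma_j$, which cannot decrease $|h_j|$. If $\sigma_jw_j<0$, it follows by comparing $w$ with $a^j$ through (3.1). The estimate applies to the whole cube and to the points $a^l,b^l$ for $l$ as in (3.2). This proves the claim.

Now let $l$ be treated at an earlier stage than $j$. Then $a^l$ lies in the cube, and $h_j$ has the same sign at $a^l$ and $b^l$. If $l$ was treated in Case 1, $b^l$ also lies in the cube. If it was treated in Case 2, the common sign is $-\sigma_l$, so monotonicity gives $|h_j(b^l)|\le|h_j(a^l)|$. Either way, $\lambda_j(v_l)\le\mu_j\le\lambda_j(v_j)$.

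Renumber the indices in order of treatment and normalize $\lambda_j(v_j)=1$. Then $\lambda_j(v_l)\le1$ for $l<j$, and $\lambda_j(v_l)\le\eta^k$ for $l>j$. The vectors $\eta^{-l}v_l$ and the functionals $\eta^j\lambda_j$ satisfy (b). ∎

Condition (c) suggests the following invariant of the norm.

**Definition 3.1.** The number $\nu(X)$ is the supremum of those $r$ such that, for every $\eta>0$, there are unit vectors $x_1,\dots,x_r\in X$ and functionals $x_0^*,\dots,x_r^*$ of norm at most one with
$$1-x_j^*(x_i)<\eta\,(1-x_i^*(x_i))\qquad(1\le i\le r,\ 0\le j\le r,\ j\ne i).$$

Consider the closed pointed convex cone, of Bishop–Phelps type,
$$K_X=\{(x,y)\in X\times\mathbb R^m:\ y-\|x\|q\in D\},\qquad e=(0,q).$$

**Theorem 3.2.** $\kappa(K_X)=\kappa(D)+\nu(X)$.

**Proof.** The elements of $K_X^+$ with value $1$ at $e$ are the functionals

$$(x,y)\mapsto\lambda(y)-x^*(x)=\lambda(y-\|x\|q)+(\|x\|-x^*(x)),\tag{3.3}$$

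where $\lambda\in D^+$, $\lambda(q)=1$ and $\|x^*\|\le1$. Both summands on the right are nonnegative on $K_X$.

Take a system as in Theorem 3.1(c) for $K_X$, with vectors $(x_i,y_i)$. In each diagonal value, one of the two summands contributes at least half. The indices for which this is the first summand, together with index $0$, give a system (c) for $D$ with vectors $y_i-\|x_i\|q$ and constant $2\eta$. The remaining indices, together with $0$, give a system as in Definition 3.1 with vectors $x_i/\|x_i\|$ and constant $2\eta$. The same splitting occurs for arbitrarily small $\eta$. Therefore $k-1\le\kappa(D)-1+\nu(X)$.

Conversely, take a system $(z_i;\lambda_0,\lambda_i)$ as in (c) for $D$ and $q$, and a system $(x_l;x_0^*,x_l^*)$ for $X$. Use the vectors $(0,z_i)$ and $(x_l,q)$, with the functionals (3.3) given by $(\lambda_i,x_0^*)$ and $(\lambda_0,x_l^*)$, respectively. Together with $(\lambda_0,x_0^*)$ they satisfy (c) for $K_X$. ∎

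**Proposition 3.1.** (a) *$1\le\kappa(D)\le\dim D$, and $\kappa(D)=\dim D$ if $D$ is polyhedral.*

(b) *$1\le\nu(X)\le\dim X$, and $\nu(X)=\dim X$ if $X$ is finite dimensional with polyhedral unit ball. Moreover, $\nu(\ell^1)=\nu(c_0)=\infty$.*

**Proof.** (a) The lower bound is clear. The matrix $(\lambda_j(v_i))$ in Theorem 3.1(b) is invertible for $\eta<1/k$, which gives the upper bound.

If $D$ is polyhedral, take a complete flag of faces $\{0\}=D_0\subset D_1\subset\dots\subset D$. Choose $v_i\in D_i\setminus D_{i-1}$, and $\lambda_i\in D^+$ exposing $D_{i-1}$, with $\lambda_i(v_i)=1$. Then $\lambda_j(v_i)=0$ for $i<j$. The vectors $t^iv_i$ and the functionals $t^{-j}\lambda_j$ satisfy Theorem 3.1(b) for small $t>0$.

(b) For the lower bound, let $x_0^*$ norm $x_1$ and take $x_1^*=0$. Theorem 3.2 with $D=\mathbb R_+$ and part (a) give the finite dimensional assertions. By the Hahn–Banach theorem, $\nu(Y)\le\nu(X)$ for subspaces $Y\subset X$, and the last assertion follows. ∎

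**Proposition 3.2.** *Put $\beta(x^*,x)=1-x^*(x)$. Then $\nu(X)=1$ if and only if there is a constant $c$ such that*

$$\beta(x^*,x)\le c\,[\beta(x^*,y)+\beta(y^*,y)+\beta(y^*,x)]\tag{3.4}$$

*for all unit vectors $x,y$ and all functionals $x^*,y^*$ of norm at most one. This holds for $X=L^p(\mu)$, $1<p<\infty$, and so for Hilbert spaces.*

**Proof.** Take a system as in Definition 3.1 with $r=2$, numbered so that $\beta(x_1^*,x_1)\ge\beta(x_2^*,x_2)$. Applying (3.4) to $(x^*,x,y^*,y)=(x_1^*,x_1,x_0^*,x_2)$ gives $1\le3c\eta$. So (3.4) implies $\nu(X)=1$.

If (3.4) fails for every $c$, then for $0<\eta<1/2$ we can choose these four elements so that the bracket is less than $\eta^2b$, where $b=\beta(x_1^*,x_1)\le2$. Put $x_2^*=(1-\eta b)x_0^*$. Then $\beta(x_2^*,x_2)\ge\eta b$ and $\beta(x_2^*,x_1)<2\eta b$. This is a system with $r=2$ and constant $2\eta$.

Now let $X=L^p(\mu)$, with conjugate exponent $p'$. We use the Mazur maps $\hat s=|s|^{p/2}\operatorname{sgn}s$ and $\check t=|t|^{p'/2}\operatorname{sgn}t$. As a function of $(\hat s,\check t)$,
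$$Y(s,t)=|s|^p/p+|t|^{p'}/p'-st$$
is continuous, even and homogeneous of degree two. It is zero on the diagonal and positive elsewhere. Its second derivative in $\hat s$ at $(1,1)$ is $4/(pp')>0$. Hence $Y(s,t)\asymp(\hat s-\check t)^2$, with constants depending only on $p$. For $\|x\|=1$ and $\|x^*\|\le1$ we obtain
$$\beta(x^*,x)=\frac{1-\|x^*\|^{p'}}{p'}+\int Y(x,x^*)\,d\mu\ \asymp\ (1-\|x^*\|^{p'})+\|\hat x-\check x^*\|_2^2 .$$
The triangle inequality in $L^2(\mu)$ now gives (3.4). ∎

With $D=\mathbb R_+$, Theorem 3.2 and Proposition 3.2 prove Theorem 1.1 and extend it to the balls of $L^p$, for each fixed $1<p<\infty$.

## 4. Concave gauges

A concave gauge is nondecreasing and subadditive. Its right derivative satisfies $t\varphi'(t)\le\varphi(t)$, and
$$\Delta_\varphi:=\sup_{t>0}\frac{\varphi(2t)}{\varphi(t)}\le2 .$$
For example, $\Delta_\varphi<2$ for $t^\alpha$ with $0\le\alpha<1$, whereas $\Delta_\varphi=2$ for $t$, $\min\{t,1\}$, $\log(1+t)$ and $1+t$.

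**Lemma 4.1.** *For every gauge, $N\ge\kappa(D)$. If $\varphi$ is concave and $\Delta_\varphi=2$, then $N\ge\kappa(K_X)$.*

**Proof.** Let $a\mapsto(x_a,y_a)$ embed $[n]^k$ in the order of $K_X$, scaled so that $\|x_a\|\le1/4$. Put $f_a=y_a+2\delta|a|q$, with $0<\delta<1$. Since $D$ is closed and pointed, for small $\delta$ and $a\ne b$ we have
$$a\le b\iff f_b-f_a-dq\in D\setminus\{0\}\qquad\text{whenever }\big|d-\|x_a-x_b\|\big|\le\delta .$$

If $k\le\kappa(D)$, we may take all $x_a=0$. For any distinct points $x_a'$ and large $S$, the family $(x_a',Sf_a)$ is then a representation.

For the second assertion, choose distinct $x_a'$ with $\|x'_a-x_a\|\le\delta/4$, and $t$ with $\varphi(2t)\ge(2-\delta/2)\varphi(t)$. Concavity gives $s\le\varphi(st)/\varphi(t)\le s+\delta/2$ for $0<s\le1$. Thus $(tx_a',\varphi(t)f_a)$ is a representation. ∎

For a nonlinear gauge, relation (2.1) is not induced by a cone. To compare it with one, we first simplify the positions of the points.

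**Lemma 4.2.** *If $N\ge k$, every $[n]^k$ has a representation with one of the following properties.*

(A) *$\rho(a',b')\le16\rho(a,b)$ for all $a',b'$ and all $a\ll b$.*

(B) *There is $o\in X$ such that the numbers $r_a=\|x_a-o\|$ are positive and $r_b\ge8r_a$ whenever $b_1>a_1$.*

**Proof.** We may assume that $n$ is large. In a representation of a larger grid, homogenize the statements $\rho(w,b)\ge\gamma\rho(w,a)$, $\gamma\in\Gamma_8$. Label the subgrid $\{0,\dots,n+1\}^k$, and let $u,v$ be its least and greatest points. Apply Lemma 2.1 to $\rho(u,\cdot)$ and $\rho(v,\cdot)$ on $[n]^k$.

If either function is steep, (B) holds after permuting the coordinates and, if necessary, reversing the grid.

If both are flat, homogeneity gives $\rho(w,b)\le2\rho(w,a)$ whenever $w\ll a,b$ or $a,b\ll w$. For $a\ll b$ and $a',b'$ in $[n]^k$, it follows that
$$\rho(a',b')\le\rho(u,a')+\rho(u,b')\le4\rho(u,v)\le8\rho(u,b)\le16\rho(a,b).\qquad∎$$

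**Theorem 4.1.** *For every concave gauge $\varphi$,*
$$N(X,D,q,\varphi)=\begin{cases}\kappa(D)&\text{if }\Delta_\varphi<2,\\ \kappa(D)+\nu(X)&\text{if }\Delta_\varphi=2.\end{cases}$$

**Proof.** Let $k\le N$. By Lemma 4.1 and Theorem 3.2, we must show that $k\le\kappa(K_X)$, and that $k\le\kappa(D)$ when $\Delta_\varphi<2$.

*Step 1: a sufficient condition.* Given a representation, a number $c\ge0$ and real numbers $g_a$, define
$$\psi(t)=\varphi(t)-ct,\qquad F(a)=(cx_a,f_a-g_aq),\qquad \delta(a,b)=\psi(\rho(a,b))+g_a-g_b .$$
Then

$$F(b)-F(a)-\delta(a,b)e\in K_X\iff f_b-f_a-\varphi(\rho(a,b))q\in D.\tag{4.1}$$

Call $(w,w+\mathbf 1)$ a *diagonal step*. We shall find an integer $T$, depending only on $\varphi$, and data as above on arbitrarily large grids, with the following properties.

(P1) $\delta(a,b)\ge0$ whenever $a\ll b$.

(P2) If $a,b$ are at distance more than $T$ from the border, there are $a'=a-i\mathbf 1$ and $b'=b+j\mathbf 1$, with $0\le i,j\le T$, such that $\delta(a',b')$ is at most the sum of $\delta$ over the diagonal steps from $a'$ to $a$ and from $b$ to $b'$.

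Assume this for the moment. By (P1) and (4.1), $a\ll b$ implies $F(b)-F(a)\in K_X$.

Conversely, suppose that $F(b)-F(a)\in K_X$, with $a,b$ as in (P2). Adding the relations (4.1) for the diagonal steps gives $F(b')-F(a')-\delta(a',b')e\in K_X$. Translate this by (4.1) and add (2.1) for the pair $(b',b'+\mathbf 1)$. The triangle inequality for $\varphi\circ\rho$ and the pointedness of $D$ yield
$$f_{b'+\mathbf 1}-f_{a'}-\varphi(\rho(a',b'+\mathbf 1))q\in D\setminus\{0\}.$$
Hence $a'\le b'+\mathbf 1$, and so $a\le b+(2T+1)\mathbf 1$.

Given $n$, put $S=2T+2+kn$. The two implications just proved show that $u\mapsto F(Su+|u|\mathbf 1)$ is an embedding of $[n]^k$, provided the original grid is large enough. Thus $k\le\kappa(K_X)$. If $c=0$ throughout, $F$ takes values in $\{0\}\times\mathbb R^m$, and $k\le\kappa(D)$.

*Step 2: cases with $c=0$.* Apply Lemma 4.2. In case (A), take $c=0$ and $g=0$. Then (P1) is clear, and (P2) holds with $i=16$ and $j=0$.

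In case (B) we always take $g_a=\psi(r_a)$, so that
$$\delta(a,b)=\psi(r_a)+\psi(\rho(a,b))-\psi(r_b).$$
Suppose that $\psi$ is nondecreasing on $[0,2\max_a r_a]$ and that, for some $\theta>0$,

$$\delta(a,b)\ge\theta\psi(r_a)\qquad\text{whenever }a\ll b.\tag{4.2}$$

Subadditivity gives $\delta(a',b)\le2\psi(r_{a'})$ for every pair, and the radii increase along diagonal steps. So (P1) holds, and (P2) holds with $i=\lceil2/\theta\rceil$ and $j=0$.

If $\Delta_\varphi<2$, take $c=0$. For $a\ll b$, concavity gives
$$\varphi(r_b)-\varphi(\rho(a,b))\le\varphi(r_b)-\varphi(r_b-r_a)\le\varphi(2r_a)-\varphi(r_a).$$
Thus (4.2) holds with $\theta=2-\Delta_\varphi$, and the first case of the theorem is proved.

For the remaining gauges, homogenize the statement $\rho(a,b)\ge r_b-r_a/2$. If it holds for $a\ll b$, then
$$\varphi(r_b)-\varphi(\rho(a,b))\le r_a\varphi'(r_a)/2\le\varphi(r_a)/2,$$
and (4.2) holds with $c=0$ and $\theta=1/2$. We may therefore assume that

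$$r_b-r_a\le\rho(a,b)\le r_b-r_a/2\qquad\text{whenever }a\ll b.\tag{4.3}$$

*Step 3: choice of the slope.* Put $R_t=\min\{r_a:a_1=t\}$ and $c_t=\varphi'(R_t)$. The sequence $(c_t)$ is nonincreasing. Color the triples $s<t<u$ according to whether $c_s-c_t\ge c_t-c_u$. Ramsey's theorem gives a long sequence $t_0<\dots<t_P$ of one of two kinds:

(i) with $c=c_{t_P}$, one has $c_{t_{l+1}}-c\le\frac12(c_{t_l}-c)$ for all $l$;

(ii) with $c=c_{t_0}$, one has $c-c_{t_{l+1}}\ge2(c-c_{t_l})$ for all $l$.

In the first factor keep only the indices $t_4,t_8,\dots$ that are smaller than $t_P$. If $a\ll b$ and $a$ has first index $t_l$, then $r_a\le R_{t_{l+1}}$ and $R_{t_{l+3}}\le r_b/2$.

In case (i), $\psi$ is nondecreasing on $[0,R_{t_P}]$, an interval containing $2\max_a r_a$. For $a\ll b$ we have $\psi'(r_b/2)\le\psi'(r_a)/4$, and so
$$\delta(a,b)\ge\psi(r_a)-r_a\psi'(r_b/2)\ge\tfrac34\psi(r_a).$$
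This is (4.2).

In case (ii), $\psi$ attains its maximum $\psi_0\ge0$ at $R_{t_0}$. The function $\chi=\psi_0-\psi\ge0$ is convex, and it is nondecreasing on $[R_{t_0},\infty)$, an interval containing every $r_a/2$. Moreover,

$$\delta(a,b)=\psi_0+\chi(r_b)-\chi(r_a)-\chi(\rho(a,b)).\tag{4.4}$$

For $a\ll b$ we have $\chi'(r_b/2)\ge4\chi'(r_a)$. Therefore
$$\chi(r_b-r_a/4)-\chi(r_b-r_a/2)\ge r_a\chi'(r_a)\ge\chi(r_a).$$
Together with (4.3) and (4.4), this gives

$$\delta(a,b)\ge\psi_0+\chi(r_b)-\chi(r_b-r_a/4)\ge\psi_0\qquad(a\ll b),\tag{4.5}$$

which proves (P1).

For (P2), write $b^j=b+j\mathbf 1$ in the relabeled subgrid. If $r_a\ge r_{b^1}$, then (4.4) and (4.5) give $\delta(a,b^1)\le\psi_0\le\delta(b,b^1)$. Otherwise $r_a\le r_{b^2}/4$, and they give
$$\delta(a,b^3)\le\psi_0+\chi(r_{b^3})-\chi(r_{b^3}-r_{b^2}/4)\le\delta(b^2,b^3).$$
Thus (P2) holds with $i=0$ and $j\in\{1,3\}$. ∎

**Example 4.1.** Let $\varphi(t)=t$. For $D=\mathbb R^m_+$, the value of $N$ is $m+1$ on $\ell^p_n$ when $1<p<\infty$. It is $m+n$ on $\ell^1_n$ and $\ell^\infty_n$, and infinite on $\ell^1$. If $D$ is the Lorentz cone of $\mathbb R^m$, $m\ge2$, then $\kappa(D)=2$ by Theorem 3.2 and Proposition 3.2. For this cone, $N=3$ on every Hilbert space, however large $m$ is.

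## 5. Convex gauges

For convex gauges the dimension of the decision space becomes decisive.

**Theorem 5.1.** *Let $X$ be infinite dimensional, and let $\varphi$ be a nonlinear convex gauge with $\varphi(0+)=0$. Then $N=\infty$.*

**Proof.** The inverse $\omega=\varphi^{-1}$ is concave, unbounded and nonlinear. With $\sigma=\lim_{t\to\infty}\omega(t)/t$, the function $\omega(t)-\sigma t$ is positive and nondecreasing on $(0,\infty)$. Hence $W(t)=\omega(t)^2-\sigma^2t^2$ is positive, nondecreasing and unbounded there. Also, $W(t)/t^2$ is nonincreasing and tends to zero, so
$$0\le W(t)-W(t-s)\le2sW(t)/t\qquad(0<s<t).$$
Put $G(s,t)=\frac12(W(s)+W(t)-W(|t-s|))$, with $W(0)=0$. Then $G(t,t)=W(t)$, and $G(s,t)/\sqrt{W(t)}\to0$ as $t\to\infty$ for fixed $s$.

Enumerate a given grid compatibly with its order, and assign to its points rapidly increasing positive numbers $t_a$. They can be chosen so that the matrix $(G(t_a,t_b))$, normalized to have unit diagonal, is strictly diagonally dominant. Then $(G(t_a,t_b)+\sigma^2t_at_b)$ is positive definite. It is the Gram matrix of Euclidean vectors with mutual distances $\omega(|t_a-t_b|)$.

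A small change of the off-diagonal entries preserves positive definiteness. So we obtain distinct Euclidean points with $\varphi(\|x_a-x_b\|)<|t_a-t_b|$ for distinct comparable $a,b$, and the opposite strict inequality for incomparable $a,b$.

By Dvoretzky's theorem [11], $X$ contains copies of every finite dimensional Euclidean space with distortion arbitrarily close to one. The same strict inequalities can therefore be realized in $X$. Now $f_a=t_aq$ gives a representation. ∎

In finite dimension, every large set contains almost aligned triples. Le Donne, Rajala and Walsberg [12] used this obstruction to study isometric embeddings of snowflaked metrics, and we use it in a similar way.

**Theorem 5.2.** *Let $X$ be finite dimensional, $D$ polyhedral and $\varphi(t)=t^\alpha$ with $\alpha>1$. Then $N=\kappa(D)=\dim D$.*

**Proof.** By Lemma 4.1 and Proposition 3.1, it suffices to exclude an integer $k$ with $\kappa(D)<k\le N$.

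Take a representation of a large grid $[n]^k$ on which the statement $f_b-f_a\in D$ is homogenized. The increasing map $a\mapsto f_a$ is not an embedding. So $f_b-f_a\in D$ for some $a,b,j$ with $a_j>b_j$. This remains true when the other coordinates of $a$ are lowered to $1$ and those of $b$ are raised to $n$. Write $(t,h)$ for the point whose $j$th coordinate is $h$ and whose other coordinates are $t$. Homogeneity and monotonicity give

$$f_{(t,h')}-f_{(s,h)}\in D\qquad\text{for all }s<t\text{ and all }h,h'.\tag{5.1}$$

Put $b^t=(t,1)$, $u^t=(t,n+1-t)$ and $a^t=(t,n)$. Describe $D$ by finitely many inequalities $\lambda\ge0$, normalized so that $\lambda(q)\in\{0,1\}$. For $s<t$ the points $u^s,u^t$ are incomparable. By (2.1) and (5.1), one of these functionals satisfies
$$\lambda(q)=1,\qquad\lambda(f_{u^t}-f_{u^s})\le\rho(u^s,u^t)^\alpha .$$

Let $\theta=2^{1/\alpha}-1<1$ and $\delta=(1-\theta)/2$. Choose an integer $r$ with $\delta(r-1)^{1/\alpha}>2$, and partition the unit sphere of $X$ into finitely many sets of diameter at most $\delta$. Color the pair $s<t$ by its functional $\lambda$ and by the set containing the direction of $x_{u^t}-x_{u^s}$. For large $n$ there is a monochromatic set $S$ of $4r+1$ indices.

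With the corresponding functional, put $\tau(a,b)=|\lambda(f_b-f_a)|^{1/\alpha}$. This is a pseudometric. We have $\rho\le\tau$ on comparable pairs, and $\rho(u^s,u^t)\ge\tau(u^s,u^t)$ for $s,t\in S$.

Let $s\in S$ minimize $\tau(b^s,a^s)$, and call the minimum $w>0$. Reversing the grid if necessary, assume that $s$ has at least $2r$ successors in $S$. Let $t$ and $t'$ be the $r$th and the $2r$th of them. Let $A\le B$ be the two numbers $\tau(u^s,u^t)$ and $\tau(u^t,u^{t'})$. Each of these pairs has $r-1$ indices of $S$ strictly between its own, so (5.1) gives $A\ge(r-1)^{1/\alpha}w$.

The directions of $x_{u^t}-x_{u^s}$ and $x_{u^{t'}}-x_{u^t}$ differ by at most $\delta$. Hence
$$\rho(u^s,u^{t'})\ge B+(1-\delta)A.$$
On the other hand, concavity of the power $1/\alpha$ gives $\tau(u^s,u^{t'})\le B+\theta A$. Since $b^s$ lies below both $u^s$ and $u^{t'}$,
$$\rho(u^s,u^{t'})\le\tau(u^s,b^s)+\tau(b^s,u^{t'})\le2w+B+\theta A.$$
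Thus $\delta A\le2w$, contrary to the choice of $r$. ∎

Combining the preceding results settles all power gauges for the Pareto order.

**Corollary 5.1.** *Let $D=\mathbb R^m_+$, $q\in\mathbb R^m_+\setminus\{0\}$ and $\varphi(t)=t^\alpha$ with $\alpha\ge0$. For every Banach space $X\ne\{0\}$,*
$$N=\begin{cases}m&\text{if }\alpha<1,\\ m+\nu(X)&\text{if }\alpha=1,\\ m&\text{if }\alpha>1\text{ and }\dim X<\infty,\\ \infty&\text{if }\alpha>1\text{ and }\dim X=\infty.\end{cases}$$

In particular, on a finite dimensional space with the Pareto order, Loridan's exponent $\alpha=1$ is the only power for which the tolerance reproduces additional criteria.
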